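\documentclass[12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Consistency for a Nadaraya-Watson Drift Estimator under Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the Nadaraya-Watson drift estimator of Han and Zhang is consistent for a discretely observed dissipative equation driven by fractional Brownian motion with $H>1/2$. No ergodic theory is used: the estimates come from one formula for the derivative of the solution with respect to the noise. The proof yields an explicit error bound, which shows how fast the bandwidth may shrink.
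\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{sde}
X_t=x_0+\int_0^t b(X_s)\,\dd s+\sigma B_t,\qquad t\geq0,
\end{equation}
where $x_0\in\R$, $\sigma\neq0$, and $B$ is a fractional Brownian motion (fBm) with Hurst index $H\in(\frac12,1)$. Changing $B$ to $-B$ if necessary, we take $\sigma>0$. The process is sampled at the times $t_k=k\alpha_n$, $0\leq k\leq n$, and the problem is to recover the drift $b$ at a given point $x\in\R$.

Much of the literature concerns parametric drifts. Likelihood methods were developed by \cite{KL} and \cite{TV}, and least squares methods by \cite{HN}, \cite{NT} and \cite{HNZ}. The last paper controls Skorokhod integrals through the exponential decay of the Malliavin derivative of $X$, an idea that we also use.

Kernel estimators of $b$ were studied by \cite{Sau} and by \cite{CM}. The latter consider the continuous-time estimator
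\begin{equation*}
\frac{\int_0^T K_h(X_s-x)\,\delta X_s}{\int_0^T K_h(X_s-x)\,\dd s},\qquad K_h(y)=\frac1hK\Big(\frac yh\Big),
\end{equation*}
with a Skorokhod integral in the numerator. They bound the bias by a multiple of $h$ and the noise by a multiple of $h^{-2}T^{H-1}$. For a shrinking bandwidth they assume that the normalized denominator has a positive limit, and they verify this in a Gaussian case.

\cite{HZ} introduced a discrete version. Put
\begin{equation*}
F_k=K_h(X_{t_k}-x),\qquad S=\frac1n\sum_{k=0}^{n-1}F_k,\qquad W_k=\frac{F_k}{nS},
\end{equation*}
and let $\Delta_k$ denote the increment over $[t_k,t_{k+1}]$. Their Eqs.~(5) and (10) give the estimator in the two forms
\begin{equation}\label{est}
\tilde b_{n,h}(x)=\frac1{\alpha_n}\sum_{k=0}^{n-1}W_k\diamond\Delta_kX,\qquad
\hat b_{n,h}(x)=\frac1{t_nS}\sum_{k=0}^{n-1}F_k\diamond\Delta_kX.
\end{equation}
As in their Eq.~(10), the Wick product $\diamond$ acts on the noise:
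\begin{equation}\label{conv}
F\diamond\Delta_kX:=F\int_{t_k}^{t_{k+1}}b(X_s)\,\dd s+\sigma F\diamond\Delta_kB.
\end{equation}
The two forms differ slightly, so we treat both. We set them equal to $0$ when $S=0$.

The main result of \citet[Theorem 8]{HZ} is convergence in probability to $b(x)$. We reprove it by showing that the error is at most $Lh+O_{\PP}(h^{-2}t_n^{H-1})$, where $L$ is the Lipschitz constant of $b$. The printed hypotheses need two corrections. They require $b$ to be both bounded and strongly dissipative, which is impossible, so we drop boundedness. They also omit the condition $h^2t_n^{1-H}\to\infty$, on which the original proof relies, and the conclusion is false if $h$ may shrink arbitrarily fast. Remarks \ref{r1} and \ref{r2} give the details.

The simplification lies mainly in the denominator $S$. Han and Zhang treat it by the discrete ergodic theorem of \cite{Sau}, which concerns a fixed test function and hence a fixed $h$. Estimates suited to a shrinking $h$ exist, but take substantial work. \cite{Var} and \cite{BKPV} prove concentration of time averages by a martingale decomposition, and \cite{ANPS} obtain faster rates for density estimation. Gaussian lower bounds for densities were proved by \cite{BKT}, using the Nourdin--Viens formula in the additive case, and by \cite{LPS}, who reach the stationary density through a bridge representation.

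Here the variance of $S$ is bounded by one application of the Gaussian Poincar\'e inequality, and its mean by a change of variables in the single increment $B_t-B_{t-1}$. Neither device is new. Deducing concentration from a bounded Malliavin derivative is standard (see \citealp{BOT}, for equations driven by fBm), and freezing all Gaussian directions but one is the simplest case of the stratification method \citep{DLS}. Together they remove the need for a stationary solution or an ergodic theorem. We also avoid pathwise H\"older estimates and the $L^{1/H}$ embedding. The decomposition of the estimator is that of Han and Zhang, and the bias bound is that of Comte and Marie.

Section \ref{sec2} lists the assumptions and computes the derivative of the solution. Section \ref{sec3} contains three short lemmas and the consistency theorem.

\section{Preliminaries}\label{sec2}

Let $\HH$ be the completion of the step functions on $[0,\infty)$ for the inner product
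\begin{equation*}
\langle f,g\rangle=H(2H-1)\int_0^\infty\!\!\int_0^\infty f(s)g(r)|s-r|^{2H-2}\,\dd s\,\dd r,
\end{equation*}
with norm $\|\cdot\|$. It contains all bounded measurable functions with compact support. The Wiener integral satisfies $\E[B(f)B(g)]=\langle f,g\rangle$, so $\|\one_{[s,t]}\|=(t-s)^H$. Since the kernel is positive,
\begin{equation}\label{mono}
|f|\leq f_1,\quad |g|\leq g_1\quad\Longrightarrow\quad|\langle f,g\rangle|\leq\langle f_1,g_1\rangle.
\end{equation}

The Malliavin derivative $\D$ is a closed operator from $L^2(\Omega)$ to $L^2(\Omega;\HH)$ with domain $\mathbb{D}^{1,2}$. It satisfies $\D B(f)=f$ and obeys the chain rule for $C^1$ functions with bounded derivatives. Its adjoint is denoted by $\delta$. For bounded $F\in\mathbb{D}^{1,2}$, the Wick product is
\begin{equation}\label{wick}
F\diamond B(f)=FB(f)-\langle\D F,f\rangle,
\end{equation}
and it equals $\delta(Ff)$. Eq.~(\ref{wick}) also defines $W_k\diamond B(f)$ on $\{S>0\}$, where $\D W_k$ is given locally by the quotient rule.

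We use two textbook inequalities \citep[Propositions 1.2.2 and 1.3.1]{Nua}. The first is the Poincar\'e inequality
\begin{equation}\label{poin}
\Var F\leq\E\|\D F\|^2,\qquad F\in\mathbb{D}^{1,2}.
\end{equation}
The second is $\E[\delta(u)^2]\leq\E\|u\|^2+\E\|\D u\|^2_{\HH\otimes\HH}$. For a finite sum $u=\sum_kU_kf_k$, with bounded $U_k\in\mathbb{D}^{1,2}$ and $f_k\in\HH$, it reads
\begin{equation}\label{div}
\E\Big(\sum_kU_k\diamond B(f_k)\Big)^2\leq\sum_{j,k}\E\big[U_jU_k+\langle\D U_j,\D U_k\rangle\big]\langle f_j,f_k\rangle.
\end{equation}

Our assumptions are as follows.
\begin{enumerate}
\item[i.] The drift $b$ is Lipschitz with constant $L$.
\item[ii.] The drift $b$ is of class $C^1$.
\item[iii.] For some $M>0$ and all $y,z\in\R$, $(b(y)-b(z))(y-z)\leq-M(y-z)^2$.
\item[iv.] As $n\to\infty$, $t_n\to\infty$ and $\alpha_nt_n\to0$.
\item[v.] The kernel $K\geq0$ belongs to $C^1(\R)$ and has support $[-1,1]$.
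\item[vi.] As $n\to\infty$, $h\to0$ and $h^2t_n^{1-H}\to\infty$.
\end{enumerate}
Conditions i--iii say that $b'$ is continuous and $-L\leq b'\leq-M$.

\begin{rmk}\label{r1}
Conditions i--v follow from the corresponding conditions of \cite{HZ}. In particular, they take $\alpha_n=O(n^{-1+1/\gamma})$ with $\gamma>2$, so $\alpha_nt_n=n\alpha_n^2\to0$. Their sixth condition requires $b$ to be bounded, whereas iii forces $b(y)\to\infty$ as $y\to-\infty$. Read literally, their theorem is therefore vacuous. They state only $h\to0$ for the bandwidth, but their Lemma 7 bounds the noise term by $h^{-2}t_n^{\beta}$ with $\beta\in(H-1,0)$. This bound can tend to zero only if $h^2t_n^{1-H}\to\infty$, so vi allows every bandwidth for which their estimate is effective.
\end{rmk}

For a continuous path $w$, let $X(w)$ solve Eq.~(\ref{sde}) with $w$ in place of $B$. Gronwall's inequality gives
\begin{equation}\label{gron}
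\sup_{r\leq t}|X_r(w)-X_r(v)|\leq\sigma e^{Lt}\sup_{r\leq t}|w_r-v_r|.
\end{equation}
In particular, $\sup_{r\leq t}|X_r|\in L^2(\Omega)$. Define
\begin{equation*}
J^w_t(s)=\sigma\exp\Big(\int_s^tb'(X_r(w))\,\dd r\Big)\one_{[0,t]}(s).
\end{equation*}
Under i--iii, for every $w$ and $0\leq s\leq t$,
\begin{equation}\label{J}
\sigma e^{-L(t-s)}\leq J^w_t(s)\leq\sigma e^{-M(t-s)},\qquad
\|J^w_t\|\leq\Lambda:=\frac{\sigma}{1-e^{-M}}.
\end{equation}
For the norm bound, note that by Eq.~(\ref{mono}) the restriction of $J^w_t$ to $(t-j-1,t-j]$ has norm at most $\sigma e^{-Mj}$, and sum over $j\geq0$.

The following formulas are classical. We include the proof because $b$ is only $C^1$.

\begin{prop}\label{p1}
Assume i--iii. If $g$ is Lipschitz and $g(0)=0$, then
\begin{equation}\label{dir}
\frac{\dd}{\dd z}X_t(w+zg)=\int_0^tJ_t^{w+zg}(s)g'(s)\,\dd s.
\end{equation}
Moreover, $X_t\in\mathbb{D}^{1,2}$ and $\D X_t=J^B_t$.
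\end{prop}
\noindent\textbf{Proof of Proposition \ref{p1}}.
The path $Y=X(w+zg)-\sigma(w+zg)$ solves the ordinary differential equation $Y'=b(Y+\sigma w+\sigma zg)$, so it is $C^1$ in the parameter $z$. Hence $Z_t=\partial_zX_t(w+zg)$ exists and satisfies
\begin{equation*}
Z_t=\int_0^tb'(X_r(w+zg))Z_r\,\dd r+\sigma g(t).
\end{equation*}
Variation of constants gives Eq.~(\ref{dir}).

Let $B^N$ be the linear interpolation of $B$ on $N$ equal cells of $[0,t]$. By Eq.~(\ref{dir}), $X_t(B^N)$ is a $C^1$ function of the $N$ increments, whose partial derivatives are the cell averages of $J_t^{B^N}$. Thus $\D X_t(B^N)$ is the step function formed by these averages, and it is bounded by $\sigma$. As $N\to\infty$, Eq.~(\ref{gron}) shows that $X_t(B^N)\to X_t$ in $L^2(\Omega)$ and that the step functions converge to $J^B_t$ pointwise, hence in $L^2(\Omega;\HH)$. The claim follows since $\D$ is closed.
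\hfill$\square$

\section{Asymptotic behavior of the estimator}\label{sec3}

Throughout this section we assume i--iii and v, and we take
\begin{equation}\label{range}
t_n\geq4,\qquad\alpha_nt_n\leq1,\qquad0<h\leq1.
\end{equation}
Under iv and vi this holds for all large $n$. The positive constants $c$ and $C$ depend only on $b,\sigma,H,K,x_0,x$, and $C$ may change from line to line. We write $\rho=h^{-2}t_n^{H-1}$ and $e_k=\one_{[t_k,t_{k+1})}$.

On $\{S>0\}$, Eqs.~(\ref{est}) and (\ref{conv}) give $\hat b_{n,h}(x)=(I+II+III)/S$, where
\begin{gather*}
I=\frac1{t_n}\sum_{k=0}^{n-1}F_k\int_{t_k}^{t_{k+1}}\big(b(X_s)-b(X_{t_k})\big)\dd s,\\
II=\frac1n\sum_{k=0}^{n-1}F_k\,b(X_{t_k}),\qquad
III=\frac{\sigma}{t_n}\sum_{k=0}^{n-1}F_k\diamond B(e_k).
\end{gather*}
We begin with a moment bound.

\begin{lem}\label{l1}
We have $\sup_{t\geq0}\E X_t^2<\infty$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l1}}.
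By Proposition \ref{p1} and Eqs.~(\ref{poin}) and (\ref{J}), $\Var X_t\leq\Lambda^2$. The mean $\mu(t)=\E X_t$ has derivative $\E b(X_t)$, so $|\mu'-b(\mu)|\leq L\Lambda$. By iii,
\begin{equation*}
\mu\mu'\leq-M\mu^2+(|b(0)|+L\Lambda)|\mu|.
\end{equation*}
The right side is negative for large $|\mu|$, so $\mu$ is bounded.
\hfill$\square$

\medskip
The next lemma keeps the mean of the denominator away from zero, uniformly in the bandwidth.

\begin{lem}\label{l2}
There is $c>0$ such that $\E S\geq2c$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l2}}.
Fix $t\geq1$. The increment $\xi=B_t-B_{t-1}$ is standard normal. Put $g(s)=\E[\xi B_s]$. The process $\bar B=B-\xi g$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it. We have
\begin{equation*}
X_t=G(\xi),\qquad\text{where }G(z)=X_t(\bar B+zg).
\end{equation*}
The derivative $g'(s)=H(2H-1)\int_{t-1}^t|s-r|^{2H-2}\dd r$ is bounded, so Eq.~(\ref{dir}) gives $G'(z)=\langle J_t^{\bar B+zg},\one_{[t-1,t]}\rangle$. By Eqs.~(\ref{mono}) and (\ref{J}) and the Cauchy--Schwarz inequality,
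\begin{equation*}
\sigma e^{-L}\leq G'(z)\leq\Lambda,\qquad z\in\R.
\end{equation*}
Thus $G$ is a diffeomorphism of $\R$ that depends only on $\bar B$.

For $|y-x|\leq1$, the point $\zeta_y=G^{-1}(y)$ satisfies $|\zeta_y-\xi|\leq\sigma^{-1}e^L|y-X_t|$, so $\E\zeta_y^2\leq C$ by Lemma \ref{l1}. Conditioning on $\bar B$, changing variables and applying Jensen's inequality, we find that $X_t$ has a density $p_t$ with
\begin{equation*}
p_t(y)=\E\bigg[\frac{e^{-\zeta_y^2/2}}{\sqrt{2\pi}\,G'(\zeta_y)}\bigg]
\geq\frac{e^{-\E\zeta_y^2/2}}{\sqrt{2\pi}\,\Lambda}\geq\frac1C,\qquad|y-x|\leq1.
\end{equation*}
The constant does not depend on $t$. Hence $\E F_k\geq C^{-1}\int K>0$ whenever $t_k\geq1$. By Eq.~(\ref{range}) this covers at least half of the indices $k<n$, and the other $F_k$ are non-negative.
\hfill$\square$

\medskip
The fluctuation of $S$ and the two error terms all have order $\rho$.

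\begin{lem}\label{l3}
We have $\|\D S\|\leq C\rho$ almost surely, $\E|III|^2\leq C\rho^2$, and $\E|I|\leq C\rho$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{l3}}.
By v and the chain rule, $0\leq F_k\leq Ch^{-1}$ and $|\D_sF_k|\leq Ch^{-2}J^B_{t_k}(s)$. Using Eq.~(\ref{J}) and summing a geometric series with ratio $e^{-M\alpha_n}$, we get
\begin{equation*}
|\D_sS|\leq\frac{C}{nh^2}\sum_{k<n:\,t_k\geq s}e^{-M(t_k-s)}\leq\frac{C}{n\alpha_nh^2}\one_{[0,t_n]}(s).
\end{equation*}
Since $\|\one_{[0,t_n]}\|=t_n^H$, the first bound follows from Eq.~(\ref{mono}).

Next, $F_k$ and $\|\D F_k\|$ are at most $Ch^{-2}$, while the numbers $\langle e_j,e_k\rangle$ are non-negative and sum to $t_n^{2H}$. So Eq.~(\ref{div}) gives $\E|III|^2\leq Ch^{-4}t_n^{2H-2}$.

Finally, Eq.~(\ref{sde}) and Lemma \ref{l1} give $\E|X_s-X_{t_k}|\leq C\alpha_n+\sigma\alpha_n^H$ for $s\in[t_k,t_{k+1}]$. As $\alpha_n\leq1/t_n$ and $H>\frac12$, we obtain $\E|I|\leq Ch^{-1}t_n^{-H}\leq C\rho$.
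\hfill$\square$

\medskip
We can now prove consistency, with a rate.

\begin{thm}\label{main}
Assume i--iii and v, and let $x\in\R$. For all $n$ and $h$ satisfying Eq.~(\ref{range}) and all $\varepsilon\in(0,1]$,
\begin{equation}\label{bound}
\PP\big(|\hat b_{n,h}(x)-b(x)|>Lh+\varepsilon\big)\leq\frac{C}{\varepsilon\,h^2\,t_n^{1-H}},
\end{equation}
and the same bound holds for $\tilde b_{n,h}(x)$. In particular, under i--vi both estimators converge to $b(x)$ in probability as $n\to\infty$.
\end{thm}
\noindent\textbf{Proof of Theorem \ref{main}}.
We may assume $\rho\leq1$, since otherwise the bound is trivial. By Lemmas \ref{l2} and \ref{l3} and Eq.~(\ref{poin}),
\begin{equation*}
\PP(S<c)\leq c^{-2}\Var S\leq C\rho^2.
\end{equation*}
Since $F_k\geq0$ vanishes unless $|X_{t_k}-x|\leq h$, we have $|II-b(x)S|\leq LhS$. Therefore, on $\{S\geq c\}$,
\begin{equation*}
|\hat b_{n,h}(x)-b(x)|\leq Lh+c^{-1}(|I|+|III|).
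\end{equation*}
On the same event, Eq.~(\ref{wick}) and the quotient rule give
\begin{equation*}
|\tilde b_{n,h}(x)-\hat b_{n,h}(x)|=\frac{\sigma}{t_nS^2}\Big|\Big\langle\D S,\sum_{k=0}^{n-1}F_ke_k\Big\rangle\Big|\leq C\rho\,h^{-1}t_n^{H-1}\leq C\rho.
\end{equation*}
So on $\{S\geq c\}$ both errors are at most $Lh+R$, where $R=c^{-1}(|I|+|III|)+C\rho$. Lemma \ref{l3} gives $\E R\leq C\rho$, and Markov's inequality yields $\PP(S<c)+\PP(R>\varepsilon)\leq C\rho/\varepsilon$.
\hfill$\square$

\begin{rmk}\label{r2}
If one lets $n\to\infty$ first and $h\to0$ afterwards, Eq.~(\ref{bound}) gives consistency under i--v alone. For a joint limit some lower bound on $h$ is necessary, although we do not claim that vi is the weakest one. Take $b(y)=-y$, $\sigma=1$, $x_0=0$ and $x\neq0$. Almost surely no $X_{t_k}$ equals $x$, so one can choose $h\to0$ so fast that $\PP(S=0)\to1$, and consistency fails. With $\sigma=0$ instead, $X\equiv0$ and it fails for every $h\to0$.

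The example with $\sigma=1$ also explains the convention in Eq.~(\ref{conv}). There $J_t$ is deterministic and $\int_{t_k}^{t_{k+1}}b(X_t)\,\dd t=-B(f_k)$, where $f_k=\int_{t_k}^{t_{k+1}}J_t\,\dd t\geq0$ and $\sum_kf_k\leq\one_{[0,t_n]}$. The bound on $III$ remains valid with $f_k$ in place of $e_k$. Hence, if the Wick product also acted on the drift integral, the estimator would converge under iv and vi to $0$ rather than to $b(x)=-x$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem[Amorino et~al.(2024)]{ANPS}
Amorino, C., Nualart, E., Panloup, F., Sieber, J., 2024. Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift. arXiv:2408.15904.

\bibitem[Baudoin et~al.(2014)]{BOT}
Baudoin, F., Ouyang, C., Tindel, S., 2014. Upper bounds for the density of solutions to stochastic differential equations driven by fractional Brownian motions. Ann. Inst. Henri Poincar\'e Probab. Stat. 50, 111--135.

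\bibitem[Bertin et~al.(2020)]{BKPV}
Bertin, K., Klutchnikoff, N., Panloup, F., Varvenne, M., 2020. Adaptive estimation of the stationary density of a stochastic differential equation driven by a fractional Brownian motion. Stat. Inference Stoch. Process. 23. arXiv:2003.05167.

\bibitem[Besal\'u et~al.(2016)]{BKT}
Besal\'u, M., Kohatsu-Higa, A., Tindel, S., 2016. Gaussian-type lower bounds for the density of solutions of SDEs driven by fractional Brownian motions. Ann. Probab. 44, 399--443.

\bibitem[Comte and Marie(2019)]{CM}
Comte, F., Marie, N., 2019. Nonparametric estimation in fractional SDE. Stat. Inference Stoch. Process. 22, 359--382.

\bibitem[Davydov et~al.(1998)]{DLS}
Davydov, Yu.A., Lifshits, M.A., Smorodina, N.V., 1998. Local Properties of Distributions of Stochastic Functionals. American Mathematical Society, Providence.

\bibitem[Han and Zhang(2022)]{HZ}
Han, Y., Zhang, D., 2022. Nonparametric estimation for stochastic differential equations driven by fractional Brownian motion. arXiv:2205.00144.

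\bibitem[Hu and Nualart(2010)]{HN}
Hu, Y., Nualart, D., 2010. Parameter estimation for fractional Ornstein--Uhlenbeck processes. Stat. Probab. Lett. 80, 1030--1038.

\bibitem[Hu et~al.(2019)]{HNZ}
Hu, Y., Nualart, D., Zhou, H., 2019. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. Stochastics 91, 1067--1091.

\bibitem[Kleptsyna and Le~Breton(2002)]{KL}
Kleptsyna, M.L., Le Breton, A., 2002. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat. Inference Stoch. Process. 5, 229--248.

\bibitem[Li et~al.(2023)]{LPS}
Li, X.-M., Panloup, F., Sieber, J., 2023. On the (non-)stationary density of fractional-driven stochastic differential equations. Ann. Probab. 51. arXiv:2204.06329.

\bibitem[Neuenkirch and Tindel(2014)]{NT}
Neuenkirch, A., Tindel, S., 2014. A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. Stat. Inference Stoch. Process. 17, 99--120.

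\bibitem[Nualart(2006)]{Nua}
Nualart, D., 2006. The Malliavin Calculus and Related Topics, second ed. Springer, Berlin.

\bibitem[Saussereau(2014)]{Sau}
Saussereau, B., 2014. Nonparametric inference for fractional diffusion. Bernoulli 20, 878--918.

\bibitem[Tudor and Viens(2007)]{TV}
Tudor, C.A., Viens, F.G., 2007. Statistical aspects of the fractional stochastic calculus. Ann. Stat. 35, 1183--1212.

\bibitem[Varvenne(2019)]{Var}
Varvenne, M., 2019. Concentration inequalities for stochastic differential equations with additive fractional noise. Electron. J. Probab. 24. arXiv:1901.03502.

\end{thebibliography}

\end{document}
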